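\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{A short proof of exponential stability for bearing leader-follower formations under persistence of excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Tang, Cunha, Hamel and Silvestre for leader-follower formations of double integrators controlled from bearings and relative velocities. The desired formation is assumed to be bearing persistently exciting, with the desired distances between neighbors bounded away from zero. The latter condition is implicit in the original proof, and an example shows that it cannot be omitted. Under a gain condition weaker than the original one, every solution free of collisions and occlusions converges exponentially to the desired shape and scale, with constants that are uniform over bounded sets of initial errors. The proof is a single induction based on an energy identity and one application of the product rule. It invokes no stability theorem for persistently excited or cascaded systems.
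\end{abstract}
\end{frontmatter}

\section{Introduction}
Formation controllers are usually grouped according to what each agent measures: positions, displacements, distances or bearings (see the survey \cite{oh2015}). Bearings are inexpensive to sense, but constant bearings carry no information about scale. Accordingly, the bearing-only controllers of \cite{zhao2016}, for undirected graphs, and of \cite{trinh2019}, for leader-first follower graphs, reach the desired pattern up to a scale factor. Time-varying bearings do reveal distances when they satisfy a persistence of excitation (PE) condition, a fact used for position estimation in \cite{lebras2017}.

The main result of \cite{tang2021}, Theorem 2 there, applies this idea to double integrators on an acyclic digraph with a spanning tree. It states that PE of the \emph{desired} bearings yields exponential stability of both shape and scale. Its proof has four ingredients: \emph{i)} a block-matrix factorization that compares actual and desired bearings, \emph{ii)} a matrix inequality that bounds the vector field by the dissipation, \emph{iii)} a stability theorem for PE systems, adapted from \cite[Lemma 5]{loria2002}, and \emph{iv)} a cascade argument, carried out for the first follower, the second follower and then the others. We know of no other proof. The recent work \cite{bouazza2026} quotes the theorem with the same gain conditions, and analyzes a new first-order controller with the lemma of \cite{loria2002} and a cascade. The argument of that lemma also underlies the undirected case in \cite{tang2020}.

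In this paper, we prove the theorem directly. The key observation is that excitation is needed only for the position error, whose derivative is the velocity error and is already damped. PE can therefore be used through an inequality that holds for \emph{every} curve and does not involve the dynamics (Lemma \ref{lem:pe}). This removes \emph{ii)} and replaces \emph{iii)} by the product rule. The same inequality applies to a follower whose neighbors have not yet converged, so no unforced system or cascade theorem is needed in \emph{iv)}, and the induction starts trivially at the leader. Finally, \emph{i)} reduces to an equality of two cross products. We keep the no-collision assumption of \cite{tang2021} and the lower bound on the desired distances used in its proof, while the gain condition is relaxed.

Several of the tools are borrowed. Following the order of the agents, and trading actual for desired bearings at the price of a ratio of distances, are ideas of \cite{tang2021}. The energy is a classical one for damped oscillators. The matrix in Lemma \ref{lem:pe} comes from the construction of strict Lyapunov functions in \cite{mazenc2003}. That construction was extended to systems with inputs in \cite{malisoff2005}, and appears in matrix form, for a first-order gradient system, in \cite[Lemma 12]{mazenc2006}; see also \cite{maghenem2017}. The contribution here is the short route from these tools to the formation theorem.

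Section \ref{sec:prelim} fixes the notation and proves the PE inequality. Section \ref{sec:formation} recalls bearing PE leader-follower formations. Section \ref{sec:control} states and proves the theorem. Section \ref{sec:example} shows by an example why the desired distances need a lower bound, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm. For a unit vector $y\in\mathbb{R}^3$, let $\pi_y:=I-yy^\top$ be the orthogonal projection onto $y^\perp$. Then $0\le\pi_y\le I$ and, for all $z\in\mathbb{R}^3$,
\begin{equation}\label{eq:proj}
z^\top\pi_yz=\|\pi_yz\|^2=\|y\times z\|^2 .
\end{equation}

\subsection{Graph theory}
Sensing among $n\ge2$ agents is described by a digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ on $\mathcal{V}=\{1,\ldots,n\}$, where $(i,j)\in\mathcal{E}$ means that agent $i$ senses agent $j$. Such agents $j$ are the neighbors of $i$. They form the set $\mathcal{N}_i$, of cardinality $m_i$.

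\subsection{Persistence of excitation}
\begin{definition}
A symmetric matrix function $\Sigma(t)\ge0$ is \emph{persistently exciting} (PE), with constants $T,\mu>0$, if
\[
\frac1T\int_t^{t+T}\Sigma(\tau)\,d\tau\ge\mu I\qquad\text{for all }t\ge0 .
\]
\end{definition}

\begin{lemma}\label{lem:pe}
Let $\Sigma$ be continuous and PE, with $\Sigma(t)\le mI$. Set $s:=mT/\mu$ and
\[
S(t):=\frac{2}{\mu T}\int_t^{t+T}(t+T-\tau)\,\Sigma(\tau)\,d\tau .
\]
Then $0\le S\le sI$, and every $C^1$ curve $e(t)$ satisfies
\begin{equation}\label{eq:pe}
\|e\|^2\le\frac{d}{dt}\big(e^\top Se\big)+\frac2\mu\,e^\top\Sigma e+s^2\|\dot e\|^2 .
\end{equation}
\end{lemma}
\begin{pf}
The bounds on $S$ follow from $0\le\Sigma\le mI$. Moreover,
\[
\dot S=\frac{2}{\mu T}\int_t^{t+T}\Sigma(\tau)\,d\tau-\frac2\mu\Sigma\ \ge\ 2I-\frac2\mu\Sigma .
\]
Insert this and $2e^\top S\dot e\ge-\|e\|^2-s^2\|\dot e\|^2$ in the product rule $\frac{d}{dt}(e^\top Se)=e^\top\dot Se+2e^\top S\dot e$. \qed
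\end{pf}

\section{Bearing PE leader-follower formations}\label{sec:formation}
The two definitions of this section are those of \cite{tang2021}.

\begin{definition}\label{def:lf}
A \emph{leader-follower structure} is an acyclic digraph with a vertex, the leader, that can be reached by a directed path from every other vertex.
\end{definition}

We number the agents so that $\mathcal{N}_1=\varnothing$ and $\varnothing\ne\mathcal{N}_i\subseteq\{1,\ldots,i-1\}$ for every follower $i\ge2$. Agent $i$ has position $p_i\in\mathbb{R}^3$ and velocity $v_i$ in a common inertial frame. Relative positions, relative velocities and, when $p_{ij}\neq0$, bearings are
\[
p_{ij}:=p_j-p_i,\quad v_{ij}:=v_j-v_i,\quad g_{ij}:=\frac{p_{ij}}{\|p_{ij}\|}.
\]

\begin{definition}
A leader-follower formation is \emph{bearing PE} if $\sum_{j\in\mathcal{N}_i}\pi_{g_{ij}(t)}$ is PE for every follower $i$.
\end{definition}

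\section{Bearing formation control}\label{sec:control}
The agents are double integrators,
\begin{equation}\label{eq:agents}
\dot p_i=v_i,\qquad\dot v_i=u_i .
\end{equation}
The desired motion $(p_i^*,v_i^*,u_i^*)$ solves the same equations, and a star marks every quantity computed from it.

\begin{assumption}\label{ass:desired}
The desired formation is bearing PE. Its bearings are well defined uniformly in time: there is $\delta>0$ such that $\|p_{ij}^*(t)\|\ge\delta$ for all $t\ge0$ and $(i,j)\in\mathcal{E}$.
\end{assumption}

\begin{assumption}\label{ass:graph}
The digraph $\mathcal{G}$ is a leader-follower structure, and agent $i$ measures $g_{ij}$ and $v_{ij}$ for $j\in\mathcal{N}_i$.
\end{assumption}

\begin{assumption}\label{ass:collision}
The solution under consideration is free of collisions and occlusions, so that $g_{ij}(t)$ is always available for $(i,j)\in\mathcal{E}$.
\end{assumption}

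\begin{remark}
Assumption 1 of \cite{tang2021} asks for well-defined desired bearings without naming $\delta$. The proof given there relies on $\delta>0$, since the positivity of the constant $\gamma_2$ in its Lemma 2 is derived from that of $\min_t\|p_{21}^*(t)\|$. Section \ref{sec:example} shows that the theorem is false if one only requires $p_{ij}^*(t)\ne0$. The upper bounds on $u_i^*$, $v_{ij}^*$ and $p_{ij}^*$ assumed or used in that paper are not needed here.
\end{remark}

Let $\tilde p_{ij}:=p_{ij}-p_{ij}^*$, $\tilde v_{ij}:=v_{ij}-v_{ij}^*$ and $\tilde x_{ij}:=(\tilde p_{ij},\tilde v_{ij})$, and let $\tilde x$ stack the $\tilde x_{ij}$ over all edges. The control law of \cite{tang2021} is
\begin{equation}\label{eq:control}
u_i=u_i^*+\sum_{j\in\mathcal{N}_i}\big[-k_{p_i}\pi_{g_{ij}}p_{ij}^*+k_{d_i}\tilde v_{ij}\big],\quad i\in\mathcal{V}.
\end{equation}
We require the gains of the followers to satisfy
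\begin{equation}\label{eq:gains}
k_{d_i}>0,\qquad0<k_{p_i}<m_ik_{d_i}^2 .
\end{equation}
This includes the original range, $k_{d_i}>1/m_i$ and $0<k_{p_i}<4/m_i-4/(k_{d_i}^2m_i^3)$, because
\[
m_ik_{d_i}^2-\frac4{m_i}+\frac4{k_{d_i}^2m_i^3}
=m_i\Big(k_{d_i}-\frac2{m_i^2k_{d_i}}\Big)^2\ge0 .
\]

\subsection{The energy of a follower}\label{subsec:energy}
We measure the errors from the leader:
\[
e_i:=(p_i-p_i^*)-(p_1-p_1^*),\qquad x_i:=(e_i,\dot e_i).
\]
Then $x_1=0$ and $\tilde x_{ij}=x_j-x_i$. Summing along a path from $i$ to the leader gives $\|x_i\|\le n\|\tilde x\|$.

Fix a follower $i$ and write $e:=e_i$. Since $\pi_{g_{ij}}p_{ij}=0$, we have $-\pi_{g_{ij}}p_{ij}^*=\pi_{g_{ij}}(e_j-e)$. Together with $u_1=u_1^*$, this turns \eqref{eq:agents}--\eqref{eq:control} into
\begin{equation}\label{eq:osc}
\ddot e+b\,\dot e+K(t)\,e=w,
\end{equation}
where $b:=m_ik_{d_i}$ and
\[
K:=k_{p_i}\sum_{j\in\mathcal{N}_i}\pi_{g_{ij}},\quad
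w:=\sum_{j\in\mathcal{N}_i}\big(k_{p_i}\pi_{g_{ij}}e_j+k_{d_i}\dot e_j\big).
\]
With $a:=\sqrt{m_ik_{p_i}}$ we have $0\le K\le a^2I$, and \eqref{eq:gains} says that $a<b$. Define the energy and the dissipation by
\[
V:=\tfrac12\|\dot e+be\|^2+\tfrac12\|\dot e\|^2,\qquad D:=e^\top Ke+\|\dot e\|^2 .
\]
Note that $V$ is a fixed positive definite quadratic form in $x_i$.

\begin{lemma}\label{lem:energy}
Along \eqref{eq:osc}, $\dot V\le-(b-a)D+(2\dot e+be)^\top w$.
\end{lemma}
\begin{pf}
By \eqref{eq:osc},
\begin{align*}
\dot V&=(\dot e+be)^\top(w-Ke)+\dot e^\top(w-Ke-b\dot e)\\
&=-bD-2\dot e^\top Ke+(2\dot e+be)^\top w,
\end{align*}
and $2|\dot e^\top Ke|\le2a\|\dot e\|\,(e^\top Ke)^{1/2}\le aD$. \qed
\end{pf}

\subsection{The $n$-agent system}
\begin{thm}\label{thm:main}
Consider the system \eqref{eq:agents} with the control law \eqref{eq:control} and gains \eqref{eq:gains}, under Assumptions \ref{ass:desired} and \ref{ass:graph}. For every $R>0$ there are $M,\lambda>0$ such that, for every $t_0\ge0$, each solution that satisfies Assumption \ref{ass:collision} and $\|\tilde x(t_0)\|\le R$ obeys
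\begin{equation}\label{eq:main}
\|\tilde x(t)\|\le M\|\tilde x(t_0)\|\exp(-\lambda(t-t_0)),\quad t\ge t_0 .
\end{equation}
In particular, the equilibrium $\tilde x_{ij}=0$, $(i,j)\in\mathcal{E}$, is exponentially stable.
\end{thm}
\begin{pf}
Let $r:=\|\tilde x(t_0)\|\le R$. All constants below are positive and depend only on $R$, $\delta$, the graph, the gains and the PE constants. The value of $C$ may change at each occurrence. We show by induction on $i$ that, for some constant $\lambda_i$,
\begin{equation}\label{eq:claim}
\sum_{j\le i}\|x_j(t)\|\le Cr\exp(-\lambda_i(t-t_0)),\quad t\ge t_0 .
\end{equation}
The case $i=n$ gives \eqref{eq:main}. The case $i=1$ holds with $\lambda_1=1$, since $x_1=0$.

Let $i\ge2$, and use the notation of Section \ref{subsec:energy}. By the induction hypothesis,
\[
h(t):=\sum_{j<i}\|x_j(t)\|\le Cr\exp(-\lambda_{i-1}(t-t_0)).
\]

\emph{Step 1: the error is bounded.} Since $\|w\|\le Ch$, Lemma \ref{lem:energy} gives
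\begin{equation}\label{eq:dV}
\dot V\le-(b-a)D+Ch\|x_i\| .
\end{equation}
Hence $\frac{d}{dt}\sqrt{1+V}\le Ch$. As $V(t_0)\le C$ and $\int_{t_0}^\infty h\,dt\le C$, we get $V\le C$. Thus $\|\tilde p_{ij}\|\le\|e\|+h\le C$ for $j\in\mathcal{N}_i$.

\emph{Step 2: from actual to desired bearings.} Let $j\in\mathcal{N}_i$. From $p_{ij}=p_{ij}^*+\tilde p_{ij}$ we have $p_{ij}^*\times\tilde p_{ij}=p_{ij}\times\tilde p_{ij}$, so by \eqref{eq:proj}
\[
\|\pi_{g_{ij}^*}\tilde p_{ij}\|=\frac{\|p_{ij}\|}{\|p_{ij}^*\|}\,\|\pi_{g_{ij}}\tilde p_{ij}\| .
\]
The ratio is at most $1+\|\tilde p_{ij}\|/\delta\le C$. Since $\tilde p_{ij}=e_j-e$ and $\|e_j\|\le h$, it follows that $\|\pi_{g_{ij}^*}e\|\le C(\|\pi_{g_{ij}}e\|+h)$. Squaring and summing over $j$ yields
\[
e^\top\Sigma e\le C(D+h^2),\qquad\Sigma:=\sum_{j\in\mathcal{N}_i}\pi_{g_{ij}^*} .
\]
The matrix $\Sigma\le m_iI$ is continuous and PE by Assumption \ref{ass:desired}. Lemma \ref{lem:pe} and $\|\dot e\|^2\le D$ therefore give a constant $C_0$ such that
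\begin{equation}\label{eq:obs}
\|x_i\|^2\le\frac{d}{dt}\big(e^\top Se\big)+C_0(D+h^2).
\end{equation}

\emph{Step 3: decay.} Let $W:=LV-e^\top Se$. As $S$ is bounded, the constant $L$ can be taken so large that $L(b-a)\ge C_0$ and $W\ge\|x_i\|^2$. Adding $L$ times \eqref{eq:dV} to \eqref{eq:obs} eliminates $D$:
\[
\dot W\le-\|x_i\|^2+Ch\|x_i\|+C_0h^2\le-\tfrac12\|x_i\|^2+Ch^2 .
\]
Since $W\le C\|x_i\|^2$, there is a constant $\lambda_i\in(0,\lambda_{i-1})$ with $\dot W\le-2\lambda_iW+Ch^2$. Integrating,
\begin{align*}
&\exp(2\lambda_i(t-t_0))\,W(t)\\
&\quad\le W(t_0)+Cr^2\int_0^\infty\exp(-2(\lambda_{i-1}-\lambda_i)\tau)\,d\tau\\
&\quad\le Cr^2 .
\end{align*}
Thus $\|x_i(t)\|\le Cr\exp(-\lambda_i(t-t_0))$, and adding $h$ gives \eqref{eq:claim}. \qed
\end{pf}

\begin{remark}
The matrix $S$ depends only on the desired motion, so the proof gives \eqref{eq:main} on any interval $[t_0,t_1)$ on which the bearings are available. Take the constant $M$ for $R=1$. If $\|\tilde x(t_0)\|\le\min\{1,\delta/(2M)\}$, then $\tilde x$ stays bounded and $\|p_{ij}\|\ge\delta/2$ on every edge. Solutions of \eqref{eq:agents}--\eqref{eq:control} that start near the equilibrium therefore exist for all $t\ge t_0$, and neighbors never collide. This does not address occlusions, or collisions between agents not joined by an edge.
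\end{remark}

\section{An example}\label{sec:example}
We show that the bound $\|p_{ij}^*\|\ge\delta$ cannot be replaced by $p_{ij}^*\ne0$. Take $n=2$, any positive gains $k_p,k_d$, a desired leader at rest, and
\[
p_{21}^*(t)=\exp(-t)\,[\cos t\ \ \sin t\ \ 0]^\top .
\]
The desired velocities and accelerations are bounded. The desired bearing is defined at all times, and the mean of $\pi_{g_{21}^*}$ over any interval of length $2\pi$ is $\mathrm{diag}(\frac12,\frac12,1)$. The desired formation is thus bearing PE.

The velocity error satisfies
\[
\dot{\tilde v}_{21}=-k_d\tilde v_{21}+k_p\pi_{g_{21}}p_{21}^*,
\]
where the last term has norm at most $k_p\exp(-t)$. Start at time $t_0$ with
\[
\tilde v_{21}(t_0)=0,\qquad\|\tilde p_{21}(t_0)\|=(2+k_p/k_d)\exp(-t_0).
\]
As long as the solution exists, variation of constants gives
\[
\int_{t_0}^t\|\tilde v_{21}(\tau)\|\,d\tau\le(k_p/k_d)\exp(-t_0).
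\]
Hence $\|\tilde p_{21}(t)\|\ge2\exp(-t_0)$ and $\|p_{21}(t)\|\ge\exp(-t_0)$. The solution exists for all $t\ge t_0$ without collision, yet its error does not tend to zero. The initial error is arbitrarily small when $t_0$ is large, so \eqref{eq:main} fails for every $R>0$.

\section{Conclusion}\label{sec:conclusion}
The formation theorem of \cite{tang2021} follows by adding two inequalities for each follower: the energy balance of a damped oscillator, and a PE inequality valid for all curves. For a bearing PE desired formation whose edge lengths are bounded below, the argument covers every leader-follower graph, all gains satisfying \eqref{eq:gains}, and every solution free of collisions and occlusions. As in the original proof, the constants depend on the size of the initial error. Collision avoidance far from the equilibrium is not addressed.

\end{document}
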